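# On lifting facets of capacitated network design polyhedra from cuts and partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Raack, Koster, Orlowski and Wessäly proved that facets of a cutset polyhedron remain facets of the network design polyhedron if both shores of the cut are (strongly) connected. We strengthen this theorem for splittable flows and unbounded integer capacities, allowing several modules and pre-installed capacity. Every facet with a nonzero capacity coefficient lifts from an arbitrary node partition whose classes satisfy a *hub condition*. In the directed model this condition admits acyclic classes, and no weaker condition on a class with its entries and exits suffices. In the bidirected and undirected models we prove the converse for cuts: a non-trivial facet of a cutset polyhedron lifts if and only if both shores are connected. In the directed model it is NP-hard to decide whether a given facet lifts. Finally, we give a complete description of the bidirected and undirected cutset polyhedra with one commodity, one module and no pre-installed capacity. It contains new facets, which answers a question of Raack et al. in the negative.

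**Keywords:** capacitated network design, cutset polyhedra, node partitions, lifting, facets, complete description

## 1 Introduction

Planning a communication or transport network means buying link capacity, in whole modules, so that given demands can be routed. We consider splittable routing and three link capacity models. A module may serve one direction of a link (DIRECTED), each direction separately (BIDIRECTED), or the sum of both (UNDIRECTED).

Many cutting planes for these problems are derived on a small network obtained by contracting node sets. One then wants to know whether they still define facets when the contraction is undone. For two node sets, the cutset lifting theorem of Raack et al. [11, Theorem 3.4] says that they do if both sets induce (strongly) connected subgraphs. We extend this theorem, weaken its hypothesis, and determine how far the hypothesis is needed. Our contributions are the following.

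- We prove a lifting theorem for partitions with any number of classes and for inequalities in both flow and capacity variables (Theorem 3.4). For facets with a nonzero capacity coefficient, strong connectivity is replaced by a hub condition, which is strictly weaker in the DIRECTED model. Among conditions that depend only on the subgraph, the entries and the exits of a class, it is the weakest possible (Proposition 3.5).
- For BIDIRECTED and UNDIRECTED cuts we obtain an equivalence (Theorem 3.7). If a shore is disconnected, then *no* non-trivial facet of the cutset polyhedron lifts. More precisely, if the shores have $\omega$ components in total, the lifted face is empty or has codimension at least $\omega-1$.
- For DIRECTED cuts, a non-trivial facet can lift only if both shores are weakly connected. Deciding whether it does lift is NP-hard, even for the cutset inequality with one commodity (Proposition 3.8).
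- For one commodity, one module and no pre-installed capacity, we determine all non-trivial facets of the BIDIRECTED and UNDIRECTED cutset polyhedra (Theorems 4.2 and 4.3). Raack et al. asked whether flow-cutset and cut residual capacity inequalities suffice. If the cut demand is not a multiple of the module capacity, they suffice exactly for cuts with at most two edges.

Section 2 fixes the models and reviews earlier work. Section 3 contains the lifting theorems, and Section 4 studies the facets of cutset polyhedra. We conclude in Section 5. Three proofs are deferred to the appendix.

## 2 Network design polyhedra

In the DIRECTED model the network is a strongly connected digraph $G=(V,A)$, and its *links* are the arcs. In the other two models it is a connected graph $H=(V,E)$, whose links are the edges. In that case $G=(V,A)$ has two opposite arcs $e^+,e^-$ for each $e\in E$. Parallel links are allowed, but loops are not. For $U\subseteq V$, the sets $\delta^+(U)$ and $\delta^-(U)$ consist of the arcs leaving and entering $U$. Paths and walks in $G$ are directed and may consist of a single node.

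Let $K$ and $M$ be finite non-empty sets of commodities and modules. Commodity $k$ has a demand vector $d^k\in\mathbb Q^V$ with entries summing to zero, and we put $d^k_U:=\sum_{v\in U}d^k_v$. Module $m$ has rational capacity $c^m>0$, and link $\ell$ has rational pre-installed capacity $\bar c_\ell\ge0$. With $f^k(B):=\sum_{a\in B}f^k_a$, the constraints are

$$f^k(\delta^+(v))-f^k(\delta^-(v))=d^k_v\qquad\forall v\in V,\ k\in K,\tag{1}$$

$$\sum_k f^k_a\le \bar c_a+\sum_m c^mx^m_a\qquad\forall a\in A\quad\text{(DIRECTED)},\tag{2a}$$

$$\max\Big\{\sum_k f^k_{e^+},\sum_k f^k_{e^-}\Big\}\le \bar c_e+\sum_m c^mx^m_e\qquad\forall e\in E\quad\text{(BIDIRECTED)},\tag{2b}$$

$$\sum_k (f^k_{e^+}+f^k_{e^-})\le \bar c_e+\sum_m c^mx^m_e\qquad\forall e\in E\quad\text{(UNDIRECTED)}.\tag{2c}$$

The *model constraints* are (1), the appropriate version of (2), and $f,x\ge0$. A *solution* is a point that satisfies them and has integral $x$. The network design polyhedron $\mathcal{ND}(G)$ is the convex hull of all solutions. Each of its faces is the convex hull of the solutions it contains. The *single-module case* has one module, of capacity $c$, and $\bar c=0$.

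We write inequalities as $\alpha\ge\pi$, where

$$\alpha(f,x)=\sum_{a,k}\gamma^k_af^k_a+\sum_{\ell,m}\beta^m_\ell x^m_\ell .$$

The codimension of a non-empty face $F$ is the dimension of the space of linear functions constant on $F$, taken modulo those constant on the whole polyhedron.

Arc weights form a *potential difference* if there are node values $\varphi_v$ such that each arc $(v,w)$ has weight $\varphi_w-\varphi_v$. In a strongly connected digraph this holds if and only if every directed cycle has weight zero.

**Lemma 2.1.**

i) *The function $\alpha$ is constant on $\mathcal{ND}(G)$ if and only if $\beta=0$ and every $\gamma^k$ is a potential difference, that is, $\alpha$ is a linear combination of the left-hand sides of (1).*

ii) *Let $\alpha\ge\pi$ define a facet $F$, and let $\beta\ne0$. Then every linear function of $f$ alone that is constant on $F$ is constant on $\mathcal{ND}(G)$. In particular, for all $a$ and $k$ the facet contains a solution with $f^k_a>0$.*

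*Proof.* Solutions exist because $G$ is strongly connected. To any solution we may add a module, or flow around a directed cycle together with enough modules. This gives i).

A linear function constant on $F$ differs from some multiple $\lambda\alpha$ by a function as in i). If it has no capacity terms, then $\lambda=0$. Finally, $f^k_a$ is not constant on $\mathcal{ND}(G)$, since $a$ lies on a directed cycle. $\square$

**Literature overview.** Magnanti et al. [9] showed that the undirected cutset inequality needs connected shores to define a facet. Agarwal [1] and Hamid and Agarwal [8] lift facets from partitions into connected classes, for inequalities in the capacity variables only. Raack et al. [11] admit flow variables but treat two classes, and they note that their theorem extends to several modules. The survey [3, Section 2.2] compares these results. We know of no earlier lifting theorem for these polyhedra that covers both flow variables and general partitions, and of no converse for arbitrary facets.

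Flow-cutset inequalities go back to Bienstock and Günlük [5] and Chopra et al. [6]. Atamtürk [2] proved that, together with the model constraints, they describe the DIRECTED single-commodity, single-module cutset polyhedron. Raack et al. [11] transferred them to the other two models (see also [4]). They showed that cut residual capacity inequalities are needed there as well, and asked whether the two classes are enough.

## 3 Partition and cutset polyhedra

**Definition 3.1.** Let $\mathcal P$ be a partition of $V$ into at least two classes. The instance $G/\mathcal P$ arises by contracting each class $U$ to a node with demands $d^k_U$. Links inside a class are deleted, and all other links are kept. We write $G/U$ if only $U$ is contracted. The *cutset polyhedron* of a set $\emptyset\ne S\subsetneq V$ is $\mathcal{CS}_S:=\mathcal{ND}(G/\{S,V\setminus S\})$.

As in [11], and unlike in [1, 8], parallel links are not merged. In the presence of flow variables, merging does not preserve facets; see the exceptional case of Theorem 4.3.

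### 3.1 Lifting from partitions

**Definition 3.2.** Let $\emptyset\neq U\subsetneq V$ and $k\in K$. A node $v\in U$ is

- a *$k$-entry* if $d^k_v>0$ or $v$ is the head of an arc in $\delta^-(U)$;
- a *$k$-exit* if $d^k_v<0$ or $v$ is the tail of an arc in $\delta^+(U)$;
- a *$k$-hub* if, within $G[U]$, it is reachable from every $k$-entry and reaches every $k$-exit.

The set $U$ satisfies the *hub condition* if, for every $k$, every path in $G[U]$ from a $k$-entry to a $k$-exit contains a $k$-hub.

The condition can be tested by graph search. It holds if $G[U]$ is strongly connected, since then every node is a hub. In the BIDIRECTED and UNDIRECTED models every component of $H[U]$ contains an entry, so the condition just says that $H[U]$ is connected.

In the DIRECTED model it also holds for many acyclic classes. An example is a class with three layers, with the entries in the first layer, the exits in the third, and all arcs from each layer to the next.

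Since $G$ is strongly connected, every node of $U$ lies on a walk in $G[U]$ from a $k$-entry to a $k$-exit. Under the hub condition, every $k$-entry therefore reaches a $k$-hub, and hence every $k$-exit.

**Lemma 3.3.** *If $U$ satisfies the hub condition, then deleting the variables of the links inside $U$ maps the solutions of $G$ onto the solutions of $G/U$.*

*Proof.* Summing (1) over $U$ shows that solutions are mapped to solutions. Conversely, take a solution of $G/U$ and a commodity $k$. For each $k$-entry $i$ and each $k$-exit $o$ put

$$\mathrm{in}_i:=\max(d^k_i,0)+f^k(\delta^-(U)\cap\delta^-(i)),\qquad \mathrm{out}_o:=\max(-d^k_o,0)+f^k(\delta^+(U)\cap\delta^+(o)).$$

Flow conservation at the contracted node gives

$$\sum_i \mathrm{in}_i=\sum_o\mathrm{out}_o.\tag{3}$$

Choose any transportation plan with supplies $\mathrm{in}_i$ and demands $\mathrm{out}_o$, and route it along arbitrary walks in $G[U]$. Then (1) holds at every node of $U$. Do this for all $k$ and install enough modules inside $U$. $\square$

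**Theorem 3.4** (Partition lifting theorem). *In any of the three models, let every class of $\mathcal P$ satisfy the hub condition. An inequality $\alpha\ge\pi$ in the variables of $G/\mathcal P$ is valid for $\mathcal{ND}(G)$ if and only if it is valid for $\mathcal{ND}(G/\mathcal P)$. Suppose it is valid, and let $F$ and $F'$ be the respective faces.*

i) *If $\beta\ne0$, then $F$ is a facet if and only if $F'$ is a facet.*

ii) *If every class induces a strongly connected subgraph of $G$, then, for any $\beta$, the two faces are both empty or have the same codimension.*

The proof of ii) follows the circulation argument of [11]. Part i) needs a different argument, because a class may contain no directed cycle at all.

*Proof.* Contracting one class does not change the subgraphs, entries or exits of the others. By induction it suffices to compare $G$ with $G':=G/U$ for a single class $U$. Let $u$ be the contracted node.

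By Lemma 3.3, $\mathcal{ND}(G)$ projects onto $\mathcal{ND}(G')$. This proves the statement on validity and shows that $F$ projects onto $F'$. Assume that the faces are non-empty. A linear function in the variables of $G'$ is constant on $F'$ exactly if it is constant on $F$, and the same holds for the two polyhedra. Thus $\operatorname{codim}F\ge\operatorname{codim}F'$. Moreover, $F'$ is a proper face whenever $F$ is. Hence $F'$ is a facet if $F$ is one.

For the opposite inequality, let $\xi$ be a linear function constant on $F$. Adding modules inside $U$ does not leave $F$, so $\xi$ has zero coefficients on these variables. We may therefore regard the capacities inside $U$ as arbitrarily large. Fix $k$, and call the coefficient of $f^k_a$ in $\xi$ the *length* of $a$. It is enough to prove that

$$\text{the lengths form a potential difference on }G[U].\tag{4}$$

Indeed, if (4) holds for all $k$, then adding a combination of the left-hand sides of (1) removes all variables inside $U$ from $\xi$. This gives $\operatorname{codim}F\le\operatorname{codim}F'$.

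Adding flow around a directed cycle of $G[U]$ does not leave $F$, so every such cycle has length zero. If $G[U]$ is strongly connected, this proves (4), and hence ii).

For i), let $F'$ be a facet and $\beta\neq0$. Entries, exits and hubs now refer to $k$. Form a bipartite graph $\Gamma$ with the entries on one side and the exits on the other. A node that is both appears on both sides. Join $i$ and $o$ if some solution in $F'$ has $\mathrm{in}_i>0$ and $\mathrm{out}_o>0$.

By Lemma 2.1 ii), each vertex of $\Gamma$ has a positive value in some solution in $F'$. By (3), $\Gamma$ has no isolated vertex, and the vertices that are positive in any one solution in $F'$ lie in a single component.

*Step 1: If $i$ and $o$ are adjacent in $\Gamma$, then all walks from $i$ to $o$ in $G[U]$ have the same length.*

Take a solution in $F'$ with $\mathrm{in}_i,\mathrm{out}_o\ge\epsilon>0$. Extend it as in Lemma 3.3, sending $\epsilon$ units along a chosen walk from $i$ to $o$ and the rest in a fixed way. Every choice of the walk gives a point of $F$, and $\xi$ has the same value at all these points.

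*Step 2: $\Gamma$ is connected.*

If $d^k_v\ne0$ for some $v\in U$, then one vertex of $\Gamma$ is positive in every solution, and the claim follows. So let $d^k$ vanish on $U$, and suppose that $\Gamma$ has a component $C\ne\Gamma$. Let $B^-$ consist of the arcs of $\delta^-(U)$ whose head is an entry in $C$. Let $B^+$ consist of the arcs of $\delta^+(U)$ whose tail is an exit in $C$.

In a solution in $F'$, either all positive vertices belong to $C$ or none does. By (3), the function $f^k(B^+)-f^k(B^-)$ vanishes on $F'$. By Lemma 2.1, its coefficients are the differences of a potential $\varphi$ on $G'$, and we may take $\varphi_u=0$. Let $Y_1:=\{v:\varphi_v=1\}$, and let $Y_0$ consist of the remaining nodes other than $u$. No link joins $Y_0$ and $Y_1$, and the arcs between $u$ and $Y_1$ are exactly those of $B^+\cup B^-$.

Flow conservation at $u$ follows from the other equations. The solution set of $G'$ is therefore a Cartesian product, with one factor for the links meeting $Y_0$ and one for the links meeting $Y_1$. The solutions minimizing $\alpha$, which are those in $F'$, also form such a product.

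Every component of $\Gamma$ contains an entry and an exit. Hence there are arcs $b\in B^-$ and $a\in\delta^+(U)\setminus B^+$. Combine the $Y_1$-part of a solution in $F'$ having $f^k_b>0$ with the $Y_0$-part of one having $f^k_a>0$. The result lies in $F'$. It makes an entry in $C$ adjacent to an exit outside $C$, a contradiction.

*Step 3: Construction of the potential.*

Let $h$ be a hub and $i$ an entry. All walks from $i$ to $h$ have the same length $p_i(h)$. To see this, extend them by a fixed walk from $h$ to a neighbor of $i$ in $\Gamma$, and apply Step 1. Likewise, all walks from $h$ to an exit $o$ have the same length $q_o(h)$.

For a second hub $h'$, Step 1 gives

$$p_i(h)-p_i(h')=q_o(h')-q_o(h)$$

whenever $i$ and $o$ are adjacent. The left side depends only on $i$ and the right side only on $o$. By Step 2 the equation therefore holds for all $i$ and $o$. Thus $p_i(h)+q_o(h)$ does not depend on the hub.

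Now fix $h$. Every walk from an entry $i$ to an exit $o$ contains a path from $i$ to $o$, and hence a hub. Its length is therefore $p_i(h)+q_o(h)$.

For $v\in U$, choose a walk $W$ from some entry $i$ to $v$ and put $\varphi_v:=\operatorname{length}(W)-p_i(h)$. If $W'$ is a fixed walk from $v$ to an exit $o$, then $\varphi_v=q_o(h)-\operatorname{length}(W')$. So $\varphi_v$ does not depend on $i$ or $W$. Appending an arc $(v,w)$ of $G[U]$ to $W$ shows that this arc has length $\varphi_w-\varphi_v$. This proves (4). $\square$

One might expect it to be enough that every entry reaches every exit, since Lemma 3.3 uses nothing more. This is false. Every violation of the hub condition destroys a facet in a suitable surrounding network.

**Proposition 3.5.** *Let $D$ be a digraph on a node set $U$, and let $I,O\subseteq U$ be such that every node lies on a walk from $I$ to $O$. Suppose that some path from $I$ to $O$ contains no node that is reachable from all of $I$ and reaches all of $O$. Then there is a DIRECTED single-commodity, single-module instance with the following properties:*

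i) *$G[U]=D$, $|V\setminus U|=1$, and $U$ has entry set $I$ and exit set $O$;*

ii) *some inequality with $\beta\ne0$ defines a facet of $\mathcal{CS}_U$ but not of $\mathcal{ND}(G)$.*

*Proof.* See Appendix A.1. $\square$

### 3.2 The converse for cuts

We call a valid inequality for $\mathcal{CS}_S$ *non-trivial* if it is not implied by the model constraints of the two-node instance. Such an inequality has $\beta\ne0$, because rounding up $x$ turns any point satisfying the model constraints into a solution.

**Lemma 3.6.** *Let $\alpha\ge\pi$ be valid for $\mathcal{CS}_S$, and let $a\in\delta^+(S)$ and $b\in\delta^-(S)$. In the BIDIRECTED and UNDIRECTED models, assume that $a$ and $b$ belong to the same edge. If the capacity coefficients of their links vanish and $\gamma^k_a+\gamma^k_b=0$ for all $k$, then the inequality is trivial.*

*Proof.* After subtracting multiples of (1), the inequality involves only the other cut links. Give each of these links non-negative values that satisfy its capacity constraint, with $x$ integral. Any such choice extends to a solution: route the remaining imbalance of each commodity on $a$ or $b$, and install enough modules there. So the inequality is valid for the product of the convex hulls of these single-link sets.

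Each of these hulls is described by non-negativity and the capacity constraint. Indeed, given a point satisfying them, split its flow in proportion to the terms $\bar c_\ell$ and $c^mx^m_\ell$. This writes it as a feasible point with $x=0$ plus a non-negative combination of recession directions, each of which adds one module and a flow that fits into it. Hence the model constraints imply the inequality. $\square$

**Theorem 3.7** (Exact cutset lifting theorem). *Let $\alpha\ge\pi$ be a non-trivial valid inequality for $\mathcal{CS}_S$, and let $F$ be the face it defines in $\mathcal{ND}(G)$. Let $\omega$ be the total number of weakly connected components of $G[S]$ and $G[V\setminus S]$.*

i) *In the BIDIRECTED and UNDIRECTED models, $F$ is empty or has codimension at least $\omega-1$. It is a facet if and only if the inequality defines a facet of $\mathcal{CS}_S$ and both $H[S]$ and $H[V\setminus S]$ are connected.*

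ii) *In the DIRECTED model, $F$ can be a facet only if $\omega=2$.*

*Proof.* Let $Z$ be a component of either shore. Every link with exactly one end in $Z$ belongs to the cut of $S$. Let $\alpha_Z$ be the part of $\alpha$ on these links, and let $\pi_Z$ be its infimum over $\mathcal{CS}_Z$.

Let $S_1,\dots,S_s$ be the components of $G[S]$. Their cuts partition the cut of $S$, so $\alpha=\sum_j\alpha_{S_j}$. Any solutions of the two-node instances of $S_1,\dots,S_s$ together form a solution of the two-node instance of $S$. Hence all $\pi_{S_j}$ are finite, and $\sum_j\pi_{S_j}\ge\pi$. The inequalities $\alpha_{S_j}\ge\pi_{S_j}$ are valid for $\mathcal{ND}(G)$, so all of them are tight on $F$. The same argument applies to the other shore. Thus

$$\alpha_Z\text{ is constant on }F\text{ for each of the }\omega\text{ components }Z.\tag{5}$$

i) Suppose that $\sum_Z\lambda_Z\alpha_Z$ is constant on $\mathcal{ND}(G)$. For a cut edge $e$ between components $Z$ and $Z'$, Lemma 2.1 i) gives

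$$(\lambda_Z+\lambda_{Z'})\beta^m_e=0\quad\forall m,\qquad(\lambda_Z+\lambda_{Z'})(\gamma^k_{e^+}+\gamma^k_{e^-})=0\quad\forall k .$$

By Lemma 3.6, $\lambda_Z=-\lambda_{Z'}$. As $H$ is connected, one multiplier determines all the others. The functions in (5) therefore span a space of dimension at least $\omega-1$ modulo the functions constant on $\mathcal{ND}(G)$. This is the bound on the codimension. In particular a facet requires $\omega=2$, and for $\omega=2$ Theorem 3.4 applies.

ii) Suppose that $F$ is a facet and, without loss of generality, that $s\ge2$. Number the components so that $\alpha_{S_1}$ has a nonzero capacity coefficient. By (5), $\alpha_{S_2}-\lambda\alpha$ is constant on $\mathcal{ND}(G)$ for some $\lambda$. The coefficient just mentioned forces $\lambda=0$.

So $\alpha_{S_2}$ has no capacity terms, and its flow coefficients are potential differences. The potentials are constant on $S_2$, because $G[S_2]$ is weakly connected and its arcs have coefficient zero. Take a walk that leaves $S_2$ by an arc $a$ and first returns by an arc $b$. The arcs in between have coefficient zero in $\alpha_{S_2}$. Hence $\gamma^k_a+\gamma^k_b=0$ for all $k$, which contradicts Lemma 3.6. $\square$

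In the DIRECTED model, weak connectivity is thus necessary for a non-trivial facet to lift, and the hub condition is sufficient. Unless P = NP, no criterion that can be tested in polynomial time closes this gap for individual facets.

**Proposition 3.8.** *In the DIRECTED single-commodity, single-module case, it is NP-hard to decide whether a cutset inequality $x(\delta^+(S))\ge\lceil d_S/c\rceil$ that defines a facet of $\mathcal{CS}_S$ also defines a facet of $\mathcal{ND}(G)$. This holds even if $|S|=1$ and $G[V\setminus S]$ is acyclic and weakly connected.*

*Proof.* See Appendix A.2. $\square$

## 4 Facets of cutset polyhedra

Throughout this section we consider the BIDIRECTED and UNDIRECTED models in the single-module case. Theorem 3.7 tells us when facets of $\mathcal{CS}_S$ lift. We now determine these facets for one commodity.

Let $E_S$ be the set of cut edges and $n:=|E_S|$. For $e\in E_S$, let $e^+$ be the arc leaving $S$. Assume that $d:=d_S$ is not a multiple of $c$. After exchanging the shores if necessary, $d>0$. Put

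$$\eta:=\lceil d/c\rceil,\qquad r:=d-c(\eta-1),\qquad\bar r:=c-r .$$

### 4.1 Mixed cutset inequalities

Write $z_e:=(f_{e^+},f_{e^-},x_e)$. For a vector $(f^+,f^-,x)$ with net flow $y:=f^+-f^-$, define

$$\begin{aligned}
t_1&:=r(cx-y), & t_2&:=\bar r(cx+y), & t_3&:=\bar rf^++rf^-,\\
t_4&:=r\bar r\,x, & t_5&:=r(cx-f^+)+\bar r(cx-f^-).
\end{aligned}$$

The set of *types* is $T:=\{1,2,3,4\}$ in the UNDIRECTED model and $T:=\{1,\dots,5\}$ in the BIDIRECTED model.

**Lemma 4.1.** *For every map $\tau:E_S\to T$, the following mixed cutset inequality is valid for $\mathcal{CS}_S$:*

$$\sum_{e\in E_S}t_{\tau(e)}(z_e)\ge r\bar r.\tag{6}$$

*Proof.* We combine the case distinction of [11, Lemma 4.13] with the mixed-integer rounding argument [10]. All terms are non-negative, so (6) holds if an edge of type 4 carries a module. Otherwise the edges of type 4 carry no flow, and the left-hand side equals $r\lambda+\bar r\mu$, where

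$$\lambda:=\sum_{\tau(e)=1}(cx_e-y_e)+\sum_{\tau(e)=3}f_{e^-}+\sum_{\tau(e)=5}(cx_e-f_{e^+})\ge0,$$

$$\mu:=\sum_{\tau(e)=2}(cx_e+y_e)+\sum_{\tau(e)=3}f_{e^+}+\sum_{\tau(e)=5}(cx_e-f_{e^-})\ge0 .$$

Since $\sum_ey_e=d$, we have $\mu-\lambda\in r+c\mathbb Z$. Hence $\mu\ge r$ or $\lambda\ge\bar r$. $\square$

The two classes of [11] correspond to special choices of $\tau$. The flow-cutset inequality for $E_1,E_2\subseteq E_S$ is

$$\sum_{e\in E_S\setminus E_1}f_{e^+}-\sum_{e\in E_2}f_{e^-}+rx(E_1)+\bar rx(E_2)\ge r\eta .$$

Multiply it by $c$ and subtract $r\sum_ey_e=rd$. The result is (6) with type 1 on $E_1\setminus E_2$, type 2 on $E_2\setminus E_1$, type 5 on $E_1\cap E_2$, and type 3 elsewhere. The cut residual capacity inequality for $E_*\subseteq E_S$ is

$$\sum_{e\in E_*}(cx_e-y_e)+\bar rx(E_S\setminus E_*)\ge\bar r .$$

Multiplied by $r$, it is (6) with types 1 and 4 only. What is new is that type 4 may occur together with types 2, 3 and 5.

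### 4.2 A complete description

The vectors $z_e\ge0$ that satisfy the capacity constraint form a cone. Let $\Delta$ be its section at $x=1$, with coordinates $(f^+,f^-)$. This is the set of flows that fit into one module. In the UNDIRECTED model $\Delta$ is the triangle with corners

$$w_1=(c,0),\qquad w_2=(0,c),\qquad w_3=(0,0).$$

In the BIDIRECTED model it is the square with the additional corner $w_5=(c,c)$.

The lines $y=r$ and $y=-\bar r$ meet the boundary of $\Delta$ in four *critical points*. Two of them are $(r,0)$ and $(0,\bar r)$. The other two are $(\frac{c+r}2,\frac{\bar r}2)$ and $(\frac r2,c-\frac r2)$ for the triangle, and $(c,\bar r)$ and $(r,c)$ for the square.

Let $\Delta_4$ be the convex hull of the critical points. For $j\in T\setminus\{4\}$, let $\Delta_j$ be the triangle spanned by $w_j$ and the two critical points next to it on the boundary. The pieces $\Delta_j$, $j\in T$, cover $\Delta$. Substitution shows that

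$$t_j=r\bar r\ \text{ at the critical vertices of }\Delta_j,\qquad t_j(w_j)=0\ \text{ for }j\ne4.\tag{7}$$

Given a distinguished edge $e_0$, an edge $e$ and a critical point $w$, we define a solution $p(e,w)$. Place one module with flow $w$ on $e$. Then add modules with flow $w_1$ on $e_0$, namely $\eta-1$ of them if $w$ has net flow $r$, and $\eta$ of them if $w$ has net flow $-\bar r$. The case $e=e_0$ is allowed.

**Theorem 4.2.** *For one commodity, $\mathcal{CS}_S$ is described by the model constraints and those inequalities (6) in which some edge has type 1.*

*Proof.* Let $\sum_e\alpha_e(z_e)\ge\pi$ be valid for $\mathcal{CS}_S$. By adding a multiple of $\sum_ey_e=d$, we may assume that $\min_e\alpha_e(w_1)=0$. Let $e_0$ attain the minimum.

To any solution we may repeatedly add a module with flow $w_3$ on an edge $e$, and likewise with flow $w_5$ in the BIDIRECTED model. We may also add a module with flow $w_2$ on $e$ together with one with flow $w_1$ on $e_0$. Validity therefore implies that every $\alpha_e$ is non-negative at all corners, and hence on $\Delta$. If $\pi\le0$, the inequality follows from the model constraints.

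Otherwise scale it so that $\pi=r\bar r$. The solutions $p(e,w)$ show that $\alpha_e(w)\ge r\bar r$ for all edges $e$ and all critical points $w$. By (7), $\alpha_e\ge t_j$ at the vertices of $\Delta_j$, and hence on the cone over $\Delta_j$. The function $\alpha_{e_0}-t_1$ vanishes at $w_1$ and is non-negative on $\Delta_1$, which is a neighborhood of $w_1$ in $\Delta$. So it is non-negative on all of $\Delta$.

Now let $z$ satisfy the system in the theorem. Put $\tau(e_0):=1$. For $e\ne e_0$, choose $\tau(e)$ so that $z_e$ lies in the cone over $\Delta_{\tau(e)}$. Then

$$\sum_e\alpha_e(z_e)\ge\sum_et_{\tau(e)}(z_e)\ge\pi .$$

Thus $z$ satisfies every valid inequality and lies in $\mathcal{CS}_S$. The reverse inclusion is Lemma 4.1. $\square$

Separation over $\mathcal{CS}_S$ therefore takes $O(n)$ arithmetic operations: check the model constraints, and compare $\sum_e\min_{j\in T}t_j(z_e)$ with $r\bar r$.

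**Theorem 4.3.** *For one commodity, let $\tau$ take the value 1. Then (6) defines a facet of $\mathcal{CS}_S$, except when $\tau\equiv1$, $\eta=1$ and $n\ge2$. These facets are non-trivial and pairwise distinct. Hence $\mathcal{CS}_S$ has exactly $|T|^n-(|T|-1)^n$ non-trivial facets, or one fewer if $\eta=1$ and $n\ge2$.*

*Proof.* In the exceptional case, (6) is equivalent to $x(E_S)\ge1$. Every tight solution then satisfies $y_e=dx_e$ for each $e$. Since $n\ge2$, the capacity coefficients of this equation are not proportional to those of $x(E_S)$. So the face is not a facet.

In the other cases fix $e_0$ with $\tau(e_0)=1$. Let $\xi=\sum_e\xi_e(z_e)$ be linear and equal to $\pi'$ on the face. Using (1), we may assume that $\xi_{e_0}(w_1)=0$. For each critical vertex $w$ of $\Delta_{\tau(e)}$, the solution $p(e,w)$ is tight by (7). Hence $\xi_e(w)=\pi'$.

For $j=\tau(e)\ne4$ we also have $\xi_e(w_j)=0$, because the following changes preserve tightness.

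- If $j\in\{3,5\}$, add a module with flow $w_j$ on $e$.
- If $j=2$, add a module with flow $w_2$ on $e$ and one with flow $w_1$ on $e_0$.
- If $j=1$ and $e\ne e_0$, take a tight solution $p(e',w)$ that has a module with flow $w_1$ on $e_0$, and move this module to $e$. If $\eta\ge2$, any tight $p(e',w)$ will do. Otherwise some edge $e'$ has $\tau(e')\ne1$, and $\Delta_{\tau(e')}$ has a critical vertex $w$ with net flow $-\bar r$.

So $\xi_e$ and $\frac{\pi'}{r\bar r}t_{\tau(e)}$ agree at all vertices of $\Delta_{\tau(e)}$, and are therefore equal. The face is proper, since an empty module on $e_0$ increases the left-hand side of (6). Hence it is a facet.

The point with $z_{e_0}=(d,0,d/c)$ and $z_e=0$ for all other edges satisfies the model constraints and violates (6). So the facet is non-trivial.

Two inequalities defining the same facet differ by a positive factor and a multiple of (1). All our inequalities have $\min_et_{\tau(e)}(w_1)=0$, which forces the multiple to be zero. They all have right-hand side $r\bar r$, which forces the factor to be one. As the functions $t_j$ are distinct, the facet determines $\tau$. The count now follows from Theorem 4.2. $\square$

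If both shores are connected, Theorem 3.4 shows that all these facets lift. It also shows that every other facet of $\mathcal{ND}(G)$ with a defining inequality supported on the cut comes from a model constraint.

**Corollary 4.4.** *For one commodity with $d$ not a multiple of $c$, the model constraints, the flow-cutset inequalities and the cut residual capacity inequalities describe $\mathcal{CS}_S$ if and only if $n\le2$.*

*Proof.* If $n\le2$, a map $\tau$ that takes the value 1 either avoids type 4 or uses only types 1 and 4. So Theorem 4.2 applies.

Let $n\ge3$. From the two older classes we may discard the inequalities written for the shore with negative demand, those without an edge of type 1, and, in the UNDIRECTED model, those with an edge of type 5. They are implied by the remaining ones and the model constraints [11, Lemma 4.6 and Sections 4.2–4.3]. By Theorem 4.3, a map $\tau$ taking the values 1, 3 and 4 gives a non-trivial facet that none of the remaining inequalities defines. $\square$

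**Example 4.5.** Let $c=3$, $d=7$ and $n=3$. The types $1,3,4$ give the facet

$$(3x_1-f_{1^+}+f_{1^-})+(2f_{2^+}+f_{2^-})+2x_3\ge2 .$$

The point $z_1=(7,0,\frac73)$, $z_2=(0,0,1)$, $z_3=(1,1,\frac23)$ satisfies the constraints of both models, but its left-hand side is $\frac43$. It satisfies all flow-cutset inequalities, since $t_j(z_3)\ge2$ for $j\ne4$. It satisfies all cut residual capacity inequalities, since $t_1(z_2)=3$ and $t_4(z_2)=2$.

### 4.3 Several commodities and partitions

Most of the new facets survive when further commodities are present.

**Proposition 4.6.** *Let $K$ be arbitrary, and let $k\in K$ be such that $d=d^k_S>0$ is not a multiple of $c$. If $\tau$ takes the values 1 and 3, then (6), written with the flow variables of $k$, defines a non-trivial facet of $\mathcal{CS}_S$.*

*Proof.* See Appendix A.3. $\square$

This yields a converse of Theorem 3.4 for partitions.

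**Corollary 4.7.** *Consider the BIDIRECTED or UNDIRECTED single-module case. Suppose that the contracted graph $H/\mathcal P$ has minimum degree at least two and no cut node. Suppose also that every class $U$ has a commodity $k$ with $d^k_U\notin c\mathbb Z$. Then all facets of $\mathcal{ND}(G/\mathcal P)$ lift to facets of $\mathcal{ND}(G)$ if and only if all classes are connected.*

*Proof.* Sufficiency is Theorem 3.4 ii). Conversely, let $H[U]$ be disconnected. The cut of $U$ has at least two edges, so Proposition 4.6 gives a non-trivial facet of $\mathcal{CS}_U$. Both shores of this cut are connected in $H/\mathcal P$, so its inequality defines a facet of $\mathcal{ND}(G/\mathcal P)$. By Theorem 3.7 it does not define a facet of $\mathcal{ND}(G)$. $\square$

## 5 Concluding remarks

For BIDIRECTED and UNDIRECTED cuts, connectivity of the shores decides the lifting question for all non-trivial facets at once. For DIRECTED networks, the hub condition is the weakest sufficient condition in the sense of Proposition 3.5, while the question for one facet of one instance is NP-hard.

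The proof of Theorem 3.7 also has a consequence for separation. A valid inequality of $\mathcal{CS}_S$ with a disconnected shore is implied by the inequalities $\alpha_Z\ge\pi_Z$ for the components of that shore. It is therefore enough to separate over the cutset polyhedra of the components.

Our complete description is limited to one commodity and one module without pre-installed capacity. We have not tested the mixed cutset inequalities computationally.

## A Omitted proofs

### A.1 Proof of Proposition 3.5

Add to $D$ a node $t$, arcs $(t,i)$ for $i\in I$, and arcs $(o,t)$ for $o\in O$. The resulting digraph $G$ is strongly connected. Let $c=2$. We will choose $s\in I$ and $o\in O$ below. One unit of flow is to be sent from $s$ to $t$. Put $a:=(o,t)$ and $B:=\delta^+(U)\setminus\{a\}$, and consider the flow-cutset inequality

$$x_a+f(B)\ge1.\tag{8}$$

It is valid, because the unit must use $B$ if $x_a=0$. Tight solutions are of two kinds:

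- (a) $x_a=1$ and $f(B)=0$;
- (b) $x_a=f_a=0$, $f(B)=1$ and $f(\delta^-(U))=0$.

To see that (8) defines a facet of $\mathcal{CS}_U$, let $\xi$ be constant on its face. Using (1), assume that $f_a$ has coefficient zero. The capacity coefficients of all arcs other than $a$ vanish. In the tight solution with $x_a=f_a=1$, a second unit can be sent along $a$ and back along any arc of $\delta^-(U)$. So these arcs have flow coefficient zero. Routing the unit on an arc of $B$ instead shows that its flow coefficient equals the coefficient of $x_a$. Hence $\xi$ is a multiple of the left-hand side of (8), and the face is clearly proper.

By Lemma 2.1 ii), it remains to choose $s$ and $o$ so that some flow variable vanishes in all tight solutions of $G$.

*Case 1: Some $s\in I$ does not reach some $o\in O$ in $D$.* The set of nodes reachable from $s$ in $D$ is left only by arcs of $B$. Hence $f(B)\ge1$. Every tight solution is then of kind (b) and has $f_a=0$.

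*Case 2: Every node of $I$ reaches every node of $O$ in $D$.* On the path given by the hypothesis, let $v$ be the last node that reaches all of $O$. It exists because the first node does. By hypothesis, some $s\in I$ does not reach $v$. Hence $v\notin O$, so the path continues with an arc $g=(v,w)$. By the choice of $v$, some $o\in O$ is not reachable from $w$. In particular $w$ does not reach $v$. We take these $s$ and $o$.

In a solution of kind (a), consider the nodes reachable from $w$ in $D$. No flow leaves this set and it contains no sink, so no flow enters it. The arc $g$ enters it, so $f_g=0$.

In a solution of kind (b), consider the nodes that reach $v$ in $D$. No flow enters this set and it does not contain $s$, so no flow leaves it. The arc $g$ leaves it, so again $f_g=0$. $\square$

### A.2 Proof of Proposition 3.8

We reduce from Set Cover [7], which asks whether at most $q$ of some given sets cover a ground set. We may assume that all sets together form a cover. Take two disjoint copies of the instance, with $N$ elements in total, and put $\eta:=2q+1$. A minimum cover now has size at most $\eta-1$ for a yes-instance and at least $\eta+1$ for a no-instance.

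The digraph has nodes $s$ and $z$, a node $w_j$ for each set, and a node $v_i$ for each element. Its arcs are

- $a_j=(s,w_j)$ and $(w_j,z)$ for all $j$;
- $(w_j,v_i)$ whenever set $j$ contains element $i$;
- $(z,s)$ and $(v_i,s)$ for all $i$.

It is strongly connected, and deleting $s$ leaves it acyclic and weakly connected. Let $c:=N+1$ and $d:=\eta c-1$. Node $s$ supplies $d$ units, each $v_i$ consumes one, and $z$ consumes $d-N$. For $S=\{s\}$ the cutset inequality is $\sum_jx_{a_j}\ge\eta$. By [11, Theorem 4.2], a DIRECTED cutset inequality defines a facet of $\mathcal{CS}_S$ if $c$ does not divide the cut demand. This is the case here.

In every solution, the sets $j$ with $x_{a_j}\ge1$ form a cover. For a no-instance, the face of $\mathcal{ND}(G)$ is therefore empty.

For a yes-instance, fix a cover $J$ with $|J|\le\eta-1$. Distribute $\eta-1$ modules over the arcs $a_l$, $l\in J$, with at least one on each. For any set $j$, let $x^{(j)}$ arise by adding one more module on $a_j$. Let $G_j$ be $G$ without the nodes $w_l$, $l\notin J\cup\{j\}$. This subgraph is strongly connected.

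Send $x^{(j)}_{a_l}d/\eta$ units along $a_l$ for each $l\in J\cup\{j\}$. This amount exceeds $N$ and is strictly below the capacity of the arc. Serve each element from a set in $J$ that contains it, and send the remainder to $z$. With large capacities on all arcs that do not leave $s$, this is a tight solution with spare capacity on every arc of $G_j$.

Let $\xi$ be constant on the face. Its capacity coefficients vanish outside $\delta^+(s)$. A small flow can be added around any directed cycle of $G_j$, so its flow coefficients are a potential difference on each $G_j$. Normalize these potentials to be zero at $s$. They then agree on the connected subgraph induced by $s$, $z$, all $v_i$, and the $w_l$ with $l\in J$. Every arc lies in some $G_j$, so the potentials combine to one on $G$.

Using (1), we may thus assume that $\xi$ has no flow terms. Comparing the vectors $x^{(j)}$ shows that all $x_{a_j}$ have the same coefficient. The face is proper, so it is a facet. $\square$

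### A.3 Proof of Proposition 4.6

Deleting the other commodities from a solution gives a solution for $k$ alone, so (6) is valid. Choose $e_0$ of type 1 and $e_3$ of type 3. The function $t_3$ does not depend on $x$. Any point for $k$ alone therefore extends, without changing the left-hand side of (6), by routing the other commodities on $e_3$ with additional modules. In particular, the inequality remains non-trivial.

Let $\xi$ be constant on the face. The coefficient of $x_{e_3}$ is zero, so we may regard the capacity of $e_3$ as large. Let $k'\ne k$. Using (1), assume that $f^{k'}_{e_3^+}$ has coefficient zero. Sending flow along $e_3^+$ and back along $e_3^-$ shows the same for $f^{k'}_{e_3^-}$.

Let $a$ be an arc of another cut edge $e$. Some critical vertex $w$ of $\Delta_{\tau(e)}$ leaves spare capacity on $a$. For $\tau(e)\ne5$, take $(r,0)$ or $(0,\bar r)$. For $\tau(e)=5$, take $(r,c)$ if $a=e^+$ and $(c,\bar r)$ if $a=e^-$. In the extension of $p(e,w)$, send a small amount of commodity $k'$ along $a$ and back over $e_3$. The point remains on the face, so $f^{k'}_a$ has coefficient zero.

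Thus $\xi$ depends only on $(f^k,x)$ and is constant on the face that (6) defines for $k$ alone. By Theorem 4.3 it is a multiple of the left-hand side of (6), up to flow conservation. The face is non-empty and proper, so it is a facet. $\square$
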